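# Jackson damping across spectral gaps: obstructions and constructions for the kernel polynomial method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson damping makes the kernel polynomial method return a probability distribution with Wasserstein error $O(1/s)$ at degree $s$. We ask whether this remains possible when the reference measure is supported on several intervals. For generic intervals the answer depends on the behavior of its density at the edges. With square-root edges, every positivity-preserving damping has error at least $c/\log s$. If the density vanishes at a higher order, no such damping converges. For the equilibrium measure of any finite union of intervals, on the other hand, we construct a positive damping that attains Jackson's rate up to logarithms. We also show that isolated point masses outside a single interval with square-root edges do not affect the rate.

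## 1. Introduction

This paper concerns the damping step of the kernel polynomial method (KPM). Let $\mu$ be a probability measure with compact infinite support $S$ and orthonormal polynomials $p_k$. A *damping of degree $s$* is a real sequence $\rho$ with $\rho_0=1$ and $\rho_k=0$ for $k>s$. Given a probability measure $\Psi$ on $S$, such as the spectral measure of a matrix and a unit vector, the damped KPM returns the measure whose density with respect to $\mu$ is
$$
y\mapsto\int K(x,y)\,d\Psi(x),\qquad K(x,y)=\sum_{k=0}^s\rho_kp_k(x)p_k(y).
$$

The output is a probability measure for every $\Psi$ exactly when $K\ge0$ on $S\times S$. We then call the damping *positive*. Its worst-case error in Wasserstein distance is
$$
\operatorname{err}(\rho)=\max_{x\in S}\int|x-y|\,K(x,y)\,d\mu(y).
$$
We write $\varepsilon_s(\mu)$ for the infimum of this error over positive dampings of degree $s$.

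Chen, Trogdon and Ubaru [CTU22] define damping for arbitrary $\mu$ and prove an $O(1/s)$ bound for the Chebyshev measure. They also find experimentally that *undamped* expansions improve when $\mu$ is fitted to the spectrum. Their examples are
$$
\mu_{\rm gap}=\tfrac12\mu^U_{a_0,b_0}+\tfrac12\mu^U_{a_1,b_1},\qquad
\mu_{\rm spike}=(1-p)\mu^U_{a,b}+p\,\delta_z,
\tag{1.1}
$$
where $\mu^U_{a,b}$ is the semicircle law on $[a,b]$, $b_0<a_1$, $0<p<1$ and $z\notin[a,b]$. Our question is whether fitted measures of this kind have a Jackson damping of their own.

### 1.1. Notation

Let $E=\bigcup_{i=0}^g[a_i,b_i]$ be a union of $g+1\ge2$ disjoint *bands*, ordered from left to right. Their endpoints are the *edges* $e$. Put $a=a_0$, $b=b_g$ and $R(x)=\prod_e(x-e)$. The equilibrium measure of $E$ is $\mu_E$, and $\omega_i=\mu_E([a_i,b_i])$.

Jacobi matrices act on arbitrary sequences by $(Jf)_k=\beta_{k-1}f_{k-1}+\alpha_kf_k+\beta_kf_{k+1}$, and $J_\mu$ is the Jacobi matrix of $\mu$. Sequences are multiplied entrywise. The Christoffel–Darboux kernel is $\mathcal K_k(x,y)=\sum_{j\le k}p_j(x)p_j(y)$. Constants $c,C>0$ may depend on $\mu$, but not on $s$ or $\rho$.

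## 2. Background

### 2.1. Past theoretical analysis

For the Chebyshev measure, the Jackson coefficients are described in [WWAF06]. The $O(1/s)$ Wasserstein bound appears in [BKM22, CTU22], and exact constants are studied in [SUW26].

For Jacobi weights, positive summability goes back to Fejér; see [Ask73] and Gasper's product formula [Gas72]. The work closest to ours is that of Raikov and Beltukov [RB24]. They use the product formula to find the positive damping of best resolution for each Jacobi weight in Gasper's range, which contains all pairs of exponents $\ge-1/2$. It satisfies $1-\rho_1\asymp s^{-2}$, however fast the weight vanishes at the endpoints.

Positive dampings are the finitely supported Markov, or Lancaster, sequences of $\mu$ [BH08]. Chen [Che23] uses reference measures on two intervals and smooths the output by convolution. We know of no earlier bounds on $\varepsilon_s(\mu)$ for general unions of intervals or for either measure in (1.1).

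### 2.2. Our contributions

**Definition 2.1.** A probability measure is of *Jacobi type* on $E$ if it is the sum of finitely many atoms outside $E$ and a density $h(x)\prod_e|x-e|^{\gamma_e}$ on $E$, where $h$ is positive and Lipschitz and all $\gamma_e>-1$. We put $\gamma=\min_e\gamma_e$.

**Definition 2.2.** The set $E$ is *generic* if $\omega_0,\dots,\omega_g$ are linearly independent over $\mathbb Q$, or if $g=1$ and $\omega_1$ is rational with denominator at least $5$ in lowest terms.

Thus a pair of intervals is generic unless $\omega_1\in\{\frac14,\frac13,\frac12,\frac23,\frac34\}$. Let $r+1$ be the dimension of the rational span of the $\omega_i$, so that $0\le r\le g$. We prove the following bounds.

| Reference measure | Bound on $\varepsilon_s(\mu)$ | Theorem |
|---|---|---|
| Jacobi type, $E$ generic, $\gamma>1/2$ | $\ge c$ | 3.7 |
| Jacobi type, $E$ generic, $\gamma=1/2$ | $\ge c/\log s$ | 3.7 |
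| Jacobi type, $E$ generic, $-1/2\le\gamma<1/2$ | $\ge c\,s^{\gamma-1/2}$ | 3.7 |
| $\mu_E$, any $E$ | $\le C(\log s)^r/s$ | 3.9 |
| $\mu_{\rm spike}$, or $\mu_{\rm gap}$ with bands of equal length | $\asymp1/s$ | 3.11 |

The lower bounds rest on the following observation. Positivity at an edge $e$ forces the sequence $\rho_kp_k(e)$ to nearly satisfy a difference equation. On a generic set, the equations from the different edges are compatible only for constant $\rho$. This limits how fast $\rho_k$ can fall from $1$ to $0$.

### 2.3. Finite gap Jacobi matrices

Let $\mathcal T$ be the isospectral torus of $E$, that is, the set of two-sided Jacobi matrices with spectrum $E$ that are reflectionless on $E$. Take the branch $\sqrt{R(z)}\sim z^{g+1}$ on $\mathbb C\setminus E$, and put $\omega=(\omega_1,\dots,\omega_g)$.

The next proposition collects known facts. For (a)–(c) see [Tes00, Chapters 8 and 9] and [CSZ10]; part (c) is the theta function formula for the Baker–Akhiezer function. Part (d) is a theorem of Aptekarev and Peherstorfer–Yuditskii; see [CSZ11, (1.17)].

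**Proposition 2.3.** Let $J\in\mathcal T$ and $\mathcal G=(z-J)^{-1}$.

(a) There are real monic polynomials $H_k$ of degree $g$, with one zero in each closed gap, and $G_k$ of degree $g+1$, such that
$$
\mathcal G_{kk}=\frac{H_k}{\sqrt R},\qquad 1+2\beta_k\mathcal G_{k,k+1}=\frac{G_k}{\sqrt R},\qquad G_k^2-4\beta_k^2H_kH_{k+1}=R.
$$

(b) Let $t_1,\dots,t_g$ be the zeros of $H_0$. The data $(t_j,G_0(t_j))$ identify $\mathcal T$ homeomorphically with the product of the circles $\{(t,\sigma):t\text{ in the $j$th closed gap},\ \sigma^2=R(t)\}$. The reflection $k\mapsto-k$ negates each $\sigma$. The shift is topologically conjugate to translation by $\omega$ on $\mathbb R^g/\mathbb Z^g$.

(c) On each band, the inverse of $\theta=\pi\mu_E([x,\infty))$ extends by reflection at the edges to a periodic real-analytic function $x(\theta)$. For each band there is a real-analytic function $F:\mathbb R\times\mathbb R^g/\mathbb Z^g\to\mathbb C$ such that $\psi_k(\theta)=\mathrm e^{\mathrm ik\theta}F(\theta,k\omega)$ satisfies
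$$
J\psi(\theta)=x(\theta)\psi(\theta),\qquad|\psi_k(\theta)|^2=|H_k(x(\theta))|.
$$
Away from the edges, $\psi(\theta)$ is a multiple of one of the two conjugate boundary values of the solution that decays at $+\infty$.

(d) The recurrence coefficients of a Jacobi type measure on $E$ differ by $o(1)$, as $k\to\infty$, from those of some element of $\mathcal T$.

We record some consequences at an edge $e=x(\theta_e)$. There $x'(\theta_e)=0$, so the derivatives $\partial_\theta^n\psi(\theta_e)$ with $n<2m$ lie in $\ker(J-e)^m$. They grow like $k^n$, so they form a basis of this $2m$-dimensional space. In particular, the bounded solution at $e$ is unique up to a scalar and can be taken real.

After multiplication by unimodular constants, we obtain a basis of $\ker R(J)^m$ of the form
$$
f^{e,n}_k=k^nu^e_k+nk^{n-1}v^e_k+\cdots,\qquad 0\le n<2m,
\tag{2.1}
$$
with $u^e$ real. These are polynomials in $k$ with almost periodic coefficients. Such expansions are unique, because an almost periodic sequence that tends to zero vanishes.

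The decaying solution has consecutive ratios $(G_k-\sqrt R)/(2\beta_kH_k)$. Hence
$$
(u^e_k)^2=|H_k(e)|,\qquad 2\beta_ku^e_ku^e_{k+1}=\pm G_k(e),
\tag{2.2}
$$
with a sign independent of $k$. The ratios are positive to the right of $E$ and negative to the left. So $u^a$ alternates in sign, and we may take $u^b\ge c>0$.

## 3. Main bounds

We begin with three elementary estimates. In all three, $\mu$ is of Jacobi type.

**Lemma 3.1.** A positive damping satisfies $|\rho_k|\le1$, $1-\rho_k\le C_k(1-\rho_1)$, and
$$
\int(x-y)^2K(x,y)\,d\mu(y)\le C(1-\rho_1)\qquad(x\in S).
$$

*Proof.* Both marginals of the probability measure $K\,d\mu\,d\mu$ equal $\mu$. Therefore
$$
1\mp\rho_k=\tfrac12\iint(p_k(x)\mp p_k(y))^2K\,d\mu\,d\mu.
$$
Since $p_k$ is Lipschitz on $S$, the first two claims follow. The integral in the third claim is a quadratic polynomial in $x$. It is nonnegative on $S$ and its $L^1(\mu)$ norm is $2\operatorname{Var}(\mu)(1-\rho_1)$. All norms on quadratics are equivalent. ∎

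**Lemma 3.2.** There is an integer $M\ge0$ such that $R(y)^{2M}\mathcal K_k(y,y)\le C(k+1)$ on $S$.

*Proof.* At an atom, $\mathcal K_k(y,y)\le1/\mu(\{y\})$. On a band, $\mu$ dominates $cR^{2M}$ times the arcsine measure of that band once $M$ is large. For $\deg P\le k$, expanding $R^MP$ in Chebyshev polynomials then gives $(R^MP)^2\le C(k+1)\int P^2d\mu$ on the band. Maximize over $P$. ∎

These two lemmas give $K\le Cs$ near $(x,x)$ for any $x$ interior to a band. So at least half of the mass of $K(x,\cdot)\mu$ lies at distance $\ge c/s$ from $x$, and
$$
\varepsilon_s(\mu)\ge c/s.
\tag{3.1}
$$
The same argument applies to a single interval.

**Lemma 3.3.** At each edge, $N_k(e):=(p_k(e)^2+p_{k+1}(e)^2)^{1/2}$ satisfies $N_k(e)\ge c\,k^{\gamma_e+1/2}$.

*Proof.* We may assume $k$ is large. Put $P=\mathcal K_k(e,\cdot)$ and $\kappa=P(e)=\|P\|^2$, with norms taken in $L^2(\mu)$. The Christoffel–Darboux formula gives $\|(y-e)P\|=\beta_kN_k$.

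We use the integration by parts familiar from semiclassical weights. Let $\tilde R$ be $R$ times the monic polynomial whose zeros are the atoms. Let $w$ be the density of $\mu$. Set $V=(\tilde Rw)'/(2w)$ on $E$, and $V=0$ at the atoms. Since $\tilde Rw$ vanishes at the edges,
$$
\langle\tilde RP',P\rangle+\langle VP,P\rangle=0.
$$
We have $V(y)=v+O(|y-e|)$ $\mu$-almost everywhere, where $v=\frac12(1+\gamma_e)\tilde R'(e)\ne0$. Hence $\langle VP,P\rangle=v\kappa+O(N_k\sqrt\kappa)$.

Since $\tilde RP'$ vanishes at $e$,
$$
\langle\tilde RP',P\rangle=\sum_{j\le k}\langle\tilde RP',p_j\rangle p_j(e)=-\sum_{i\le k<j}\langle\tilde Rp_i',p_j\rangle\,p_i(e)p_j(e).
$$
Only pairs with $j-i<\deg\tilde R$ contribute. For these, $|p_i(e)|$ and $|p_j(e)|$ are at most $CN_k$, by the recurrence and Proposition 2.3(d).

Write $p_i'=\sum_lp_i/(y-x_l)$, summed over the zeros of $p_i$. Modulo polynomials of degree less than $i$,
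$$
\tilde Rp_i'=p_i\sum_l\frac{\tilde R(y)-\tilde R(x_l)}{y-x_l},
$$
so $|\langle\tilde Rp_i',p_j\rangle|\le Ck$. Altogether $|v|\kappa\le CkN_k^2+CN_k\sqrt\kappa$, which gives $\kappa\le CkN_k^2$.

It remains to show $\kappa\ge ck^{2\gamma_e+2}$. Choose $e^*\notin S$ just beyond $e$, and scale $t(y)=c(y-e)(y-e^*)$ so that $0\le t\le1/2$ on $S$. Then $t\asymp|y-e|$ on $S$. Fix an integer $l>\gamma_e+1$ and put $n=\lfloor k/2l\rfloor$. With $U_{n-1}$ the Chebyshev polynomial of the second kind, let
$$
P_*=\big(U_{n-1}(1-2t)/n\big)^l.
$$
Then $\deg P_*\le k$, $P_*(e)=1$, and $P_*^2\le\min(1,(n^2t)^{-l})$ on $S$. Therefore $1/\kappa\le\|P_*\|^2\le Cn^{-2\gamma_e-2}$. ∎

### 3.1. The obstruction created by gaps

The next two lemmas concern a fixed $J\in\mathcal T$.

**Lemma 3.4.** If $E$ is generic, the sequences $u^eu^{e'}$ with $e<e'$ are linearly independent.

*Proof.* Suppose $\sum_{e<e'}c_{ee'}u^e_ku^{e'}_k=0$ for all $k$.

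*Rationally independent masses.* The zero vectors $(t_1,\dots,t_g)$ of the $H_k$ are dense in the product of the gaps. The vector $(u^e_k)_e$ has only finitely many sign patterns. By (2.2), for some choice of signs,
$$
\sum_{e<e'}\pm c_{ee'}\prod_j\sqrt{|(e-t_j)(e'-t_j)|}=0
$$
on a nonempty open set. Analytic continuation in $t_1$ around $e$ changes the sign of exactly the terms that involve $e$. So each term vanishes separately.

*Two bands with $\omega_1=M/N$ in lowest terms, $N\ge5$.* Write $H_k(x)=x-t(k)$ and $\mathbf u_k=(u^e_k)_e\in\mathbb R^4$. By (2.2), the numbers $\pm(u_k^e)^2=e-t(k)$ depend affinely on $e$, with signs independent of $k$. So the points $[\mathbf u_k]\in\mathbb P^3$ lie on the two diagonal quadrics
$$
\sum_e\frac{\pm x_e^2}{R'(e)}=0,\qquad\sum_e\frac{\pm e\,x_e^2}{R'(e)}=0.
$$
Since the edges are distinct, these meet in a smooth irreducible curve of degree $4$. Every quadric containing the curve is a combination of the two, and so is diagonal. By Bézout's theorem, a nonzero form $\sum_{e<e'}c_{ee'}x_ex_{e'}$ vanishes at no more than $8$ points of the curve. It therefore suffices to show that the $2N\ge10$ points $[\mathbf u_k]$, $0\le k<2N$, are distinct.

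Suppose $[\mathbf u_k]=[\mathbf u_l]$ with $0\le k<l<2N$. Then $t(k)=t(l)$. Since $u^b>0$, we have $\mathbf u_k=\mathbf u_l$. Since $u^a$ alternates, $l-k$ is even.

If $l-k=N$, then $M$ is odd. By Proposition 2.3(c), $u^e_{k+N}=(-1)^Mu^e_k=-u^e_k$ at both inner edges. This is impossible, because these two entries of $\mathbf u_k$ cannot both vanish.

Otherwise the data of $J$ at $k$ and at $l$ are distinct, so they differ in the sign of $\sigma$. In particular $t(k)$ is not an edge, and all entries of $\mathbf u_k$ are nonzero. By Proposition 2.3(b), $J$ is symmetric about the integer $n=(k+l)/2$. Each $u^e$ is then even or odd about $n$, and $\mathbf u_k=\mathbf u_l$ makes all of them even. The symmetry also gives $\sigma=0$ at $n$, so $u^e_n=0$ for an inner edge $e$. But an even solution that vanishes at the center is identically zero, a contradiction. ∎

**Lemma 3.5.** Let $E$ be generic and $m\ge1$. For each edge $e$, let $z^e$ be a nonzero real solution of $Jz^e=ez^e$, with $z^b>0$. If a sequence $Y$ satisfies $R(J)^m(Yz^e)=0$ for every $e$, then $Y$ is constant.

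*Proof.* Define $W_k(f,h)=\beta_k(f_kh_{k+1}-f_{k+1}h_k)$ and $W^{ee'}=W(u^e,u^{e'})$. Then
$$
W^{ee'}_k-W^{ee'}_{k-1}=(e'-e)u^e_ku^{e'}_k.
$$
By Lemma 3.4, the constant sequence $1$ and the $W^{ee'}$ with $e<e'$ are linearly independent.

*Step 1.* We show that $d=0$ whenever
$$
d_kG_k(e)=\kappa_e+\sum_{e'\ne e}c_{ee'}W^{ee'}_k\qquad\text{for all }e,k.
\tag{3.2}
$$
Let $\mathcal P$ be the span of the polynomials $G_k$. For each $k$, the left side of (3.2) lists the edge values of an element of $\mathcal P$. By independence, so does the coefficient of each $W^{ee'}$. That coefficient has entries $c_{ee'}$ at $e$, $-c_{e'e}$ at $e'$, and zero at the other $2g$ edges.

If $g\ge2$, a polynomial of degree at most $g+1$ with $2g$ zeros vanishes. If $g=1$, the last identity in Proposition 2.3(a) gives $G_k=x^2-\frac12(\sum_ee)x+\text{const}$. A nonzero element of $\mathcal P$ can therefore vanish at two edges only if $a_0+b_1=b_0+a_1$. This would give $\omega_1=1/2$. So in both cases all $c_{ee'}$ are zero.

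It follows that the polynomial $d_kG_k$ does not depend on $k$. If $d\ne0$, then neither does $G_k$, and hence neither does $H_kH_{k+1}$. The data of $J$ then have period $2$, so $2\omega\in\mathbb Z^g$. This contradicts genericity.

*Step 2.* Each $z^e$ is a combination of $u^e$ and $w^e=ku^e+v^e$. Since $z^b$ is positive on all of $\mathbb Z$, it is a multiple of $u^b$. Assume $Y\neq 0$. Expanding $Yu^b$ in the basis (2.1) and dividing by $u^b$ gives
$$
Y=k^n\varphi+k^{n-1}\varphi_1+\cdots,
$$
with almost periodic coefficients and $\varphi\ne0$.

Let $\mathcal V$ be the span of the $u^e$. These sequences are independent, so the leading coefficient of any element of $\ker R(J)^m$ lies in $\mathcal V$. Thus $\varphi u^e\in\mathcal V$ for every $e$. By (2.2), any sequence $X$ satisfies
$$
W_k(u^e,Xu^e)=\pm\tfrac12(X_{k+1}-X_k)G_k(e).
\tag{3.3}
$$
So the differences of $\varphi$ satisfy (3.2), and $\varphi$ is constant. Normalize $\varphi=1$.

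Suppose $n\ge1$. Scale $z^e$ to have leading coefficient $u^e$, and subtract from $Yz^e$ the basis element (2.1) with the same leading term. Whether $z^e$ is bounded or not, the next coefficient shows that $\varphi_1u^e-nv^e\in\mathcal V$. Hence $X=k+\varphi_1/n$ satisfies $Xu^e\in w^e+\mathcal V$ for every $e$.

The Wronskian $W(u^e,w^e)$ is constant. By (3.3) and Step 1, $X$ is constant. This is impossible because $\varphi_1$ is bounded. So $n=0$. ∎

We transfer this to $\mu$ by passing to right limits, a standard device in spectral theory [Rem11]. Write $p(e)$ for the sequence $(p_k(e))_{k\ge0}$.

**Lemma 3.6.** Let $\mu$ be of Jacobi type on a generic set, and let $m\ge1$. There are $L$, $k_0\ge L$ and $C$ such that every real sequence $\rho$ satisfies
$$
|\rho_{k+1}-\rho_k|\le C\sum_e\frac1{N_k(e)}\sum_{|j-k|\le L}\Big|\big(R(J_\mu)^m(\rho\,p(e))\big)_j\Big|\qquad(k\ge k_0).
$$

*Proof.* Suppose not. Then for each $n$, the inequality with $L=C=n$ fails for some $\rho^{(n)}$ and some $k_n\ge2n$. Let $\ell=m\deg R$.

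Since $R(J_\mu)p(e)=0$, adding a constant to $\rho$ changes neither side. We may therefore assume
$$
\rho^{(n)}_{k_n}=0,\qquad\max_{0\le i<2\ell}|\rho^{(n)}_{k_n+i}|=1.
$$
The double sum on the right is then at most $1/n$.

By Proposition 2.3(d), along a subsequence the shifts of $J_\mu$ by $k_n$ converge entrywise to some $J\in\mathcal T$. We may also assume that $p_{k_n+i}(e)/N_{k_n}(e)\to z^e_i$, where $z^e$ is a nonzero solution of $Jz^e=ez^e$.

By Sturm's theorem, the number of sign changes of $p(b)$ is at most the number of atoms to the right of $b$. So $z^b$ has no sign change. It has no zero either, since a zero of a solution forces a sign change. We may thus take $z^b>0$.

The terms with $e=b$ give a linear recurrence of order $2\ell$ for $\rho^{(n)}$. Its right side tends to zero, and its two extreme coefficients have nonzero limits. By induction in both directions, $\rho^{(n)}_{k_n+i}$ is bounded in $n$ for each $i\in\mathbb Z$. A further subsequence converges to a nonconstant $Y$ with $R(J)^m(Yz^e)=0$ for all $e$. This contradicts Lemma 3.5. ∎

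We can now prove the main lower bound.

**Theorem 3.7.** Let $\mu$ be of Jacobi type on a generic set $E$. There is $c>0$ such that every positive damping of degree $s\ge1$ satisfies
$$
1-\rho_1\ \ge\ c\,\Big(\sum_{k=1}^sk^{-\gamma-1/2}\Big)^{-1}.
$$
The same lower bound holds for $\varepsilon_s(\mu)$.

*Proof.* Put $\epsilon=1-\rho_1$ and $\nu_e=K(e,\cdot)\mu$. Take $m=M+2$, with $M$ as in Lemma 3.2. Since $\int p_k\,d\nu_e=\rho_kp_k(e)$,
$$
\big(R(J_\mu)^m(\rho\,p(e))\big)_j=\int R^mp_j\,d\nu_e.
$$
Lemma 3.2 and the Cauchy–Schwarz inequality give $\sum_{j\le3n}|R^Mp_j|\le Cn$ on $S$. Also $R(y)^2\le C(y-e)^2$. Since $\nu_e$ is a positive measure, Lemma 3.1 yields
$$
\sum_{j\le3n}\Big|\int R^mp_j\,d\nu_e\Big|\le Cn\epsilon.
$$
By Lemmas 3.3 and 3.6, for $n\ge k_0$,
$$
\sum_{n\le k<2n}|\rho_{k+1}-\rho_k|\le C\epsilon\,n^{1/2-\gamma}.
$$
Sum this over $n=2^ik_0\le s$, and bound $1-\rho_{k_0}$ by Lemma 3.1. The result is
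$$
1=\rho_0-\rho_{s+1}\le C\epsilon\sum_{k=1}^sk^{-\gamma-1/2}.
$$

Finally, damping multiplies $\int p_1\,d\Psi$ by $\rho_1$. Testing against the function $x$ shows that the Wasserstein error on any input $\Psi$ is at least
$$
(1-\rho_1)\,\Big|\int x\,d\Psi-\int x\,d\mu\Big|.
\tag{3.4}
$$
Taking $\Psi=\delta_b$ gives the bound on $\varepsilon_s(\mu)$. ∎

The Jackson coefficients have $1-\rho_1=O(s^{-2})$. Since $\gamma>-1$, they fail to be positive, for all large $s$, for *every* Jacobi type measure on a generic set.

### 3.2. A positive damping for the equilibrium measure

Theorem 3.7 leaves room for the rate $1/s$ when $\gamma=-1/2$, which is the exponent of $\mu_E$.

Both of our constructions repair a kernel that is almost positive. Suppose $K$ and $\Delta$ are real linear combinations of the $p_k(x)p_k(y)$ with $k\le s$. Assume that $\Delta\ge0$, $K+\Delta\ge0$ and $\int K(x,\cdot)\,d\mu\ge1/2$. Normalizing $K+\Delta$ gives a positive damping, so
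$$
\varepsilon_s(\mu)\le2\max_x\int|x-y|\,|K(x,y)|\,d\mu(y)+C\int\Delta(x,\cdot)\,d\mu.
\tag{3.5}
$$
The last integral is the constant coefficient of $\Delta$.

Recall that $d\mu_E=|Q|\,dx/(\pi\sqrt{|R|})$, where $Q$ is monic of degree $g$ with one zero $c_j$ in each open gap. Let $J\in\mathcal T$ have data $(c_j,-\sqrt{R(c_j)})$, so that $H_0=Q$. Since $Q$ does not vanish on $E$, we can and do rescale the solutions in Proposition 2.3(c) so that $\psi_0(\theta)=1$.

The next lemma is a form of Widom's asymptotics [Wid69]. We include a proof because the normalization $\psi_0=1$ matters later.

**Lemma 3.8.** For $\mu=\mu_E$, we have $p_k(x(\theta))=\sqrt2\,\operatorname{Re}\psi_k(\theta)+O(\mathrm e^{-ck})$ uniformly on $E$.

*Proof.* On $E$, $\tilde p_k=\operatorname{Re}\psi_k$ is the solution of the recurrence for $J$ with $\tilde p_0=1$ and $\tilde p_1=G_0/(2\beta_0Q)$. So for $k\ge1$ it is a polynomial $P_k$, of degree $k$ and leading coefficient $(2\beta_0\cdots\beta_{k-1})^{-1}$, plus simple pole terms at the $c_j$.

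By the choice of data, the residues of $\tilde p_k$ are half those of $\mathcal G_{k0}/\mathcal G_{00}$ for $k=0,1$. The recurrence extends this to all $k\ge0$. Since $c_j$ is outside the spectrum, $\mathcal G_{k0}(c_j)$ decays exponentially. Hence $\tilde p_k-P_k=O(\mathrm e^{-ck})$ on $E$.

The spectral measure of $J$ at site $0$ is $\mu_E$. Since $\mathcal G_{00}$ is imaginary on $E$, the $(k,0)$ spectral measure is $\tilde p_k\mu_E$. Thus $\int\tilde p_kP\,d\mu_E=P(J)_{k0}$ for every polynomial $P$. This is zero if $\deg P<k$, and it is $1/2$ for $P=P_k$.

So the projection of $\tilde p_k$ onto polynomials of degree at most $k$ is $\tau_kp_k$ for some $\tau_k>0$. We have $\mathcal K_k(x,x)\le Ck$ on $E$, because $M=0$ is allowed in Lemma 3.2. It follows that $\tilde p_k-\tau_kp_k$ is uniformly exponentially small. Finally,
$$
\tfrac12=\tau_k\langle p_k,P_k\rangle=\tau_k^2+O(\mathrm e^{-ck}).\qquad∎
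$$

**Theorem 3.9.** For every finite union of intervals $E$ and all $s\ge2$,
$$
\varepsilon_s(\mu_E)\le C\,\frac{(\log s)^r}{s}.
$$
In particular, $\varepsilon_s(\mu_E)\asymp1/s$ if all the $\omega_i$ are rational.

*Proof.* Let $\Gamma\subset\mathbb R/2\pi\mathbb Z$ be the group generated by the numbers $2\pi\omega_i$. It is the product of $\mathbb Z^r$ and a finite group. Let $|\lambda|$ be the $\ell^1$ norm of the $\mathbb Z^r$ component of $\lambda\in\Gamma$.

Write $x=x(\theta)$ and $y=x(\phi)$ with $\theta,\phi\in[0,\pi]$, each in the parametrization of its own band. Then $d\mu_E(y)=d\phi/\pi$. Put $\psi^+=\psi$ and $\psi^-=\bar\psi$. Fourier expansion on the torus gives
$$
\psi_k(\theta)\psi_k^\pm(\phi)=\sum_{\lambda\in\Gamma}A^\pm_\lambda(\theta,\phi)\,\mathrm e^{\mathrm ik(\theta\pm\phi+\lambda)},\qquad\sum_\lambda A^\pm_\lambda=1.
\tag{3.6}
$$
By analyticity, $|A^\pm_\lambda|+|\partial_\theta A^\pm_\lambda|\le C\mathrm e^{-c|\lambda|}$ for $|\theta|\le2\pi$. We index the terms by $n=(\pm,\lambda)$, and let $\xi_n\in(-\pi,\pi]$ represent $\theta\pm\phi+\lambda$.

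*Step 1: the Christoffel–Darboux kernel.* For almost every $(\theta,\phi)$, we have $2\phi\notin\Gamma$ and, by the Borel–Cantelli lemma, $\sum_n\mathrm e^{-c|\lambda|}/|\xi_n|<\infty$. Lemma 3.8 and summation of geometric series then give
$$
\mathcal K_k(x,y)=Z(x,y)+\operatorname{Re}\sum_n\frac{A_n\mathrm e^{\mathrm i(k+1)\xi_n}}{\mathrm e^{\mathrm i\xi_n}-1}+O(\mathrm e^{-ck}),
$$
where $Z$ does not depend on $k$ and the error is uniform.

The Cesàro means of $\mathcal K_k$ thus converge almost everywhere to $Z$. On the other hand, the Christoffel–Darboux formula shows that the functions $(x-y)\mathcal K_k$ are orthogonal in $L^2(\mu\times\mu)$, with bounded norms. Their Cesàro means tend to zero in $L^2$. Hence $Z=0$ almost everywhere.

Next write
$$
A_n=A_n^0+(\mathrm e^{\mathrm i\xi_n}-1)B_n,\qquad A_n^0=A_n(\theta-\xi_n,\phi).
$$
Then $|A^0_n|+|B_n|\le C\mathrm e^{-c|\lambda|}$. The number $A^0_n$ is the mean over $k$ of $\psi_k(\theta-\xi_n)\psi^\pm_k(\phi)$.

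If $x(\theta-\xi_n)\ne y$, this mean is zero, because the product is a multiple of the first difference of a bounded Wronskian. Otherwise it is the mean of $|\psi_k(\phi)|^2$, of $\psi_k(\phi)^2$, or of the conjugate of the latter. The last two means vanish because $2\phi\notin\Gamma$. Therefore $A^0_n\ge0$, and $A_n^0\ne0$ implies $|x-y|\le C|\xi_n|$. We have shown that, almost everywhere,
$$
\mathcal K_k=\sum_nA^0_n\,\frac{\sin(k+\frac12)\xi_n}{2\sin\frac12\xi_n}+\operatorname{Re}\sum_nB_n\mathrm e^{\mathrm i(k+1)\xi_n}+O(\mathrm e^{-ck}).
\tag{3.7}
$$

*Step 2: the Jackson kernel.* Put $N=s+2$. The Jackson coefficients are $\rho^J_k=\Phi(k/N)$ for $0\le k\le s+1$, where
$$
\Phi(t)=(1-t)\cos\pi t+N^{-1}\cot(\pi/N)\sin\pi t.
$$
The polynomial $\mathcal J(\xi)=\frac12+\sum_{k\ge1}\rho^J_k\cos k\xi$ is nonnegative [WWAF06]. Since $\rho_1^J=\cos(\pi/N)$, the Cauchy–Schwarz inequality gives $\int_{-\pi}^\pi|\xi|\mathcal J\,d\xi\le C/s$.

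Let $d_k=\rho^J_k-\rho^J_{k+1}$ for $0\le k\le s$, and $d_k=0$ for all other integers $k$. The derivatives of $\Phi$ are bounded, and $\Phi'(t)=-\pi(1-t)\sin\pi t+O(s^{-2})$. So $d_k=O(1/s)$, and the second differences of $d$ have $\ell^1$ norm $O(s^{-2})$. Two summations by parts give
$$
\Big|\sum_kd_k\mathrm e^{\mathrm ik\xi}\Big|\le C(1+s|\xi|)^{-2}.
$$

Put $K^J=\sum_kd_k\mathcal K_k$ and $K^+=\sum_nA^0_n\mathcal J(\xi_n)\ge0$. By (3.7),
$$
|K^J-K^+|\le C\sum_n\frac{\mathrm e^{-c|\lambda|}}{(1+s|\xi_n|)^2}+\frac Cs,\qquad\int|x-y|\,K^+\,d\mu_E(y)\le\frac Cs.
\tag{3.8}
$$
So the negative part of $K^J$ is concentrated near the curves $\xi_n=0$.

*Step 3: a positive kernel along these curves.* Define
$$
F_l(z)=\tfrac12+\sum_{k=1}^{l-1}\Big(1-\frac kl\Big)z^k,\qquad
f(z)=\sum_{l=1}^s\Big(\frac1s+\frac1{l\log s}\Big)F_l(z)=\sum_kf_kz^k.
$$
Then $|f_k|\le C$. At $z=\mathrm e^{\mathrm i\xi}$ we have $|F_l|\le C\min(l,1/|\xi|)$ and
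$$
\operatorname{Re}F_l=\frac{\sin^2(l\xi/2)}{2l\sin^2(\xi/2)}.
$$
Consequently
$$
\operatorname{Re}f\ge\frac{cs}{(1+s|\xi|)^2},\qquad|f|\le C\log s\cdot\operatorname{Re}f.
\tag{3.9}
$$
The first bound comes from the weights $1/s$, using $\sum_{l\le s}\sin^2(l\xi/2)\ge cs\min(1,s^2\xi^2)$. The second comes from the weights $1/(l\log s)$, using $\operatorname{Re}F_l\ge2l/\pi^2$ for $l\le\pi/|\xi|$.

Let $\eta=c_0/\log s$, with $c_0$ a small constant, and set
$$
\chi_k=\sum_{\lambda\in\Gamma}\mathrm e^{-\eta|\lambda|}\mathrm e^{\mathrm ik\lambda},\qquad
\Lambda(x,y)=\sum_kf_k\chi_k\,p_k(x)p_k(y).
$$
The $\chi_k$ are real and $O(\eta^{-r})$. Multiplying (3.6) by $\chi_k$ replaces $A^\pm_\lambda$ by
$$
\tilde A^\pm_\lambda=\sum_{\lambda'}\mathrm e^{-\eta|\lambda-\lambda'|}A^\pm_{\lambda'}=\mathrm e^{-\eta|\lambda|}\big(1+O(\eta)\big).
$$
Here we used $\sum A^\pm_{\lambda'}=1$ and $\sum|A^\pm_{\lambda'}|(\mathrm e^{\eta|\lambda'|}-1)\le C\eta$. For small $c_0$, Lemma 3.8 and (3.9) give
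$$
\Lambda=\operatorname{Re}\sum_n\tilde A_nf(\mathrm e^{\mathrm i\xi_n})+O(\eta^{-r})\ \ge\ cs\sum_n\frac{\mathrm e^{-\eta|\lambda|}}{(1+s|\xi_n|)^2}-C\eta^{-r}.
$$

For large enough constants $C_1$ and $C_2$, the kernel $\Delta=(C_1/s)(\Lambda+C_2\eta^{-r})$ therefore dominates $|K^J-K^+|$. Hence $\Delta\ge0$, $K^J+\Delta\ge0$ and $|K^J|\le K^++\Delta$. The constant coefficient of $\Delta$ is $O(\eta^{-r}/s)$.

These estimates hold almost everywhere. The resulting inequalities for $K^J$ and $\Delta$ extend to all points by continuity. Now (3.5) and (3.8) give the upper bound, and (3.1) gives the matching lower bound when $r=0$. ∎

Up to normalization, the damping we have constructed is $\rho_k^J+(C_1/s)f_k\chi_k$ for $k\ge1$. It is Jackson's sequence plus a small correction that oscillates at the frequencies in $\Gamma$.

### 3.3. Spikes and symmetric gaps

Let $\nu$ be the sum of $h\,\mu^U_{-1,1}$ and finitely many atoms outside $[-1,1]$, with $h$ positive and analytic on $[-1,1]$. We allow any total mass. The recurrence coefficients of $\nu$ converge exponentially fast to $0$ and $1/2$ [DT21, Theorem 2.2 and Corollary 3.2].

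For $\Phi\in C_c^\infty(\mathbb R)$, let $K^\nu_\Phi$ be the kernel for $\nu$ with coefficients $\frac12[\Phi(\frac{k+1}s)+\Phi(\frac{k+2}s)]$, and put
$$
\mathcal U_\Phi(x,y)=\sum_{k\ge0}\Phi\big(\tfrac{k+1}s\big)U_k(x)U_k(y).
$$
Take a nonnegative smooth radial bump on $\mathbb R^3$, supported in the ball of radius $1/4$. Let $\Phi_0$ be the even radial profile of its self-convolution, normalized by $\Phi_0(0)=1$. Let $\Phi_1(\tau)=\mathrm e^{-\tau}\Phi_0(\tau)$.

**Lemma 3.10.** For large $s$ there is a function $\mathcal W\ge1$ on $[-1,1]^2$, independent of $\nu$, such that
$$
\mathcal U_{\Phi_0}\ge-\frac Cs,\qquad|x-y|\,|\mathcal U_{\Phi_0}|\le\frac{C\mathcal W}s,
$$
$$
K^\nu_{\Phi_0}=\frac{\mathcal U_{\Phi_0}}{\sqrt{h(x)h(y)}}+O\Big(\frac{\mathcal W}s\Big),\qquad K^\nu_{\Phi_1}\ge c\,\mathcal W-C.
$$

*Proof.* Let $x=\cos\theta$ and $y=\cos\phi$. By the product formula for $U_k$, the kernel $\mathcal U_\Phi(x,y)$ is the average of
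$$
D_\Phi(t)=\sum_{n\ge1}\Phi(n/s)\,\frac{n\sin nt}{\sin t},\qquad 0\le t\le\pi,
$$
as $\cos t$ ranges uniformly over $[\cos(\theta+\phi),\cos(\theta-\phi)]$. Throughout this range $t\ge|x-y|$. Let $\mathcal W$ be $1$ plus the same average of $w(t)=s^3(1+st)^{-4}$.

Put $\hat\Phi(\xi)=\int_0^\infty\tau\Phi(\tau)\sin(\tau\xi)\,d\tau$. Integration by parts shows that $\hat\Phi(\xi)/\xi$ and $\hat\Phi'(\xi)$ are $O((1+|\xi|)^{-4})$. Poisson summation gives
$$
D_\Phi(t)\sin t=s^2\sum_{j\in\mathbb Z}\hat\Phi\big(s(t+2\pi j)\big).
$$
On $[0,\pi/2]$, the contribution of $j\ne0$ vanishes at $0$ and has derivative $O(1/s)$. On $[\pi/2,\pi]$, the whole expression vanishes at $\pi$ and has derivative $O(1/s)$. Hence
$$
D_\Phi(t)=\mathbf 1_{t\le\pi/2}\,\frac{s^2\hat\Phi(st)}{\sin t}+O(1/s).
$$
In particular $|\mathcal U_\Phi|\le C\mathcal W$, uniformly over bounded subsets of $C_c^\infty$.

Up to a positive factor, $\hat\Phi(\xi)/\xi$ is a radial Fourier transform on $\mathbb R^3$. For $\Phi_0$ it is nonnegative and rapidly decreasing, which gives the first two claims. For $\Phi_1$ it is the convolution of that transform with $c(1+|\xi|^2)^{-2}$, so it is at least $c(1+|\xi|)^{-4}$. Using also $tw\le s^{-1/3}w+1$, we obtain
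$$
\mathcal U_{\Phi_1}\ge c\mathcal W-C,\qquad|x-y|\,|\mathcal U_{\Phi_1}|\le C(s^{-1/3}\mathcal W+1).
\tag{3.10}
$$

We now pass to the orthonormal polynomials $q_k$ of $\nu$. Their transfer matrices converge exponentially to $T=\begin{pmatrix}2x&-1\\1&0\end{pmatrix}$. So on a thin complex neighborhood of $[-1,1]$,
$$
(q_{k+1},q_k)^\top=T^k\mathbf v(x)+O(\mathrm e^{-ck})
$$
with $\mathbf v$ analytic. Put $\mathbf U_k=(U_{k+1},U_k)^\top$. Since $\det(\mathbf U_0,T\mathbf U_0)=1$, we can write $\mathbf v=\mathbf M\mathbf U_0$, where $\mathbf M$ is an analytic combination of $I$ and $T$. Then $T^k\mathbf v=\mathbf M\mathbf U_k$.

Let $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The symmetric part of $\mathbf M(x)^\top\Omega\,\mathbf M(y)$ vanishes at $x=y$. So this matrix equals $A(x,y)\Omega+2(x-y)\mathbf B(x,y)$, with $A$ and $\mathbf B$ analytic and $\mathbf B$ symmetric. The Christoffel–Darboux formula, together with Cauchy's estimate for the error term, gives
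$$
\mathcal K^\nu_k=A\,\mathcal K^U_k+\mathbf U_k(x)^\top\mathbf B\,\mathbf U_k(y)+O(\mathrm e^{-ck}).
\tag{3.11}
$$
Both $k^{-1}\mathcal K^\nu_k(x,x)\,d\nu$ and $k^{-1}\mathcal K^U_k(x,x)\,d\mu^U$ converge weakly to the arcsine law. Hence $A(x,x)=1/h(x)$, and $A=(h(x)h(y))^{-1/2}+O(|x-y|)$.

Let $\Xi(\tau)=s(\Phi(\tau)-\Phi(\tau+1/s))$, which stays bounded in $C_c^\infty$. Then $K^\nu_\Phi=\sum_kd_k\mathcal K^\nu_k$, where $d_k=\frac1{2s}[\Xi(\frac{k+1}s)+\Xi(\frac{k+2}s)]$. Summation by parts and the recurrence for $U_k$ give
$$
\sum_kd_k\mathcal K^U_k=\mathcal U_\Phi-\frac{\mathcal U_\Xi}{2s},\qquad
\sum_kd_k\big(U_k(x)U_{k+1}(y)+U_{k+1}(x)U_k(y)\big)=\frac{x+y}s\,\mathcal U_\Xi.
$$
Up to $O(1/s)$, the sums multiplying the diagonal entries of $\mathbf B$ are $1/s$ times kernels $\mathcal U$ of averages of translates of $\Xi$. So (3.11) yields $K^\nu_\Phi=A\,\mathcal U_\Phi+O(\mathcal W/s)$. With the second claim and (3.10), this proves the last two claims. ∎

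**Theorem 3.11.** We have $\varepsilon_s(\mu)\asymp1/s$ in each of the following cases.

(i) The measure $\mu$ is the sum of $h\,\mu^U_{a,b}$ and finitely many atoms outside $[a,b]$, with $h$ positive and analytic on $[a,b]$.

(ii) The measure $\mu$ is even and has density $h\sqrt{|R|}$ on two bands, with $h$ positive and analytic on each.

*Proof.* The lower bound is (3.1). For the upper bound we may assume $s$ is large.

(i) Rescale to $[-1,1]$ and take $\nu=\mu$. Set $\mathcal W=1$ when $x$ or $y$ is an atom. Define
$$
K=K^\nu_{\Phi_0},\qquad\Delta=(C_1/s)\,(K^\nu_{\Phi_1}+C_2).
$$
At an atom $z$, $p_k(z)$ decays exponentially, while $|p_k|\le C(k+1)$ on $S$. Since $d_k=O(1/s)$, the Christoffel–Darboux formula gives $K^\nu_{\Phi_i}(z,y)=O(1/s)$ for $y\in S\setminus\{z\}$. Also $K^\nu_{\Phi_i}(z,z)\ge0$. Together with Lemma 3.10, this shows that on $S\times S$
$$
K\ge-C\mathcal W/s,\qquad|x-y|\,|K|\le C\mathcal W/s.
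\tag{3.12}
$$
For large $C_1$ and $C_2$ we also have $\Delta\ge C\mathcal W/s$, with the same $C$. The constant coefficient of $\Delta$ is $O(1/s)$, so (3.5) gives the result.

(ii) Let $X$ be the affine function of $x^2$ that maps each band onto $[-1,1]$, and put $Y=X(y)$. Let $\nu$ be the image of $\mu$ under $X$, and let $\nu'=x^2\nu$. Then $p_{2k}(x)=q^\nu_k(X)$ and $p_{2k+1}(x)=x\,q^{\nu'}_k(X)$.

Lemma 3.10 applies to both measures, and $h_{\nu'}=x^2h_\nu$. Therefore
$$
K:=K^\nu_{\Phi_0}(X,Y)+xy\,K^{\nu'}_{\Phi_0}(X,Y)=\frac{(1+\operatorname{sgn}xy)\,\mathcal U_{\Phi_0}(X,Y)}{\sqrt{h_\nu(X)h_\nu(Y)}}+O\Big(\frac{\mathcal W(X,Y)}s\Big).
$$
This kernel has degree at most $s$. It satisfies (3.12), because $|x-y|\le C|X-Y|$ when $xy>0$. We conclude as in (i), with $\Delta$ evaluated at $(X,Y)$. ∎

## 4. Examples

Theorems 3.7 and 3.11 apply directly to the two measures that prompted the question.

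**Corollary 4.1.** For the measures in (1.1):

1. $\varepsilon_s(\mu_{\rm spike})\asymp1/s$.
2. $\varepsilon_s(\mu_{\rm gap})\asymp1/s$ if the two bands have equal length, that is, if $\omega_1=1/2$.
3. $\varepsilon_s(\mu_{\rm gap})\ge c/\log s$ for $s\ge2$ if $\omega_1\notin\{\frac14,\frac13,\frac12,\frac23,\frac34\}$.

So an arbitrarily small change to one endpoint can raise the degree needed for accuracy $\varepsilon$ from $O(1/\varepsilon)$ to at least $\exp(c/\varepsilon)$. For the uniform measure on a generic set, Theorem 3.7 shows that degree at least $c/\varepsilon^2$ is needed.

These losses are not confined to unusual inputs. Suppose the KPM is applied to an $n\times n$ matrix $\mathbf A$ with spectrum in $S$, using any number of isotropic random unit vectors. By Jensen's inequality and the argument for (3.4), the expected Wasserstein distance from the eigenvalue distribution is at least
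$$
(1-\rho_1)\,\Big|n^{-1}\operatorname{tr}\mathbf A-\int x\,d\mu\Big|.
$$
The rates in Theorem 3.7 therefore apply to every matrix whose mean eigenvalue differs from the mean of $\mu$.

## 5. Outlook

When positivity is required, a reference measure can be fitted to the gaps of a spectrum at a cost that is at most logarithmic. On a generic set, also matching a density that vanishes at all the edges destroys Jackson's rate.

Several questions remain open. We have not shown that Theorem 3.7 is sharp for $-1/2<\gamma\le1/2$, and for generic $\mu_{\rm gap}$ it is possible that no positive damping converges at all. Corollary 4.1 does not cover band masses with denominator $3$ or $4$. We do not know whether the logarithms in Theorem 3.9 are necessary. Finally, our constants are not explicit, and we have not tested the new dampings numerically.
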